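# Determinants and Eigenvalues of Zero-Padded Convolution Layers: the Amoeba Formula without Disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-padded convolution layer is a multilevel block Toeplitz matrix. Its symbol describes the distribution of its singular values, but its determinant and eigenvalues are much harder to obtain. Wang, Song and Wang predicted that, on a domain of generic shape, both are governed by the minimum of the Ronkin function of the symbol, even when no noise is added to the matrix.

We prove this prediction for almost every kernel with exponentially decaying weights for which the minimum is attained. The result holds in every dimension $d\ge2$ and for any number of channels. It applies to every convex domain whose normal has rationally independent coordinates almost everywhere, such as a ball or a generically rotated cube. The kernel does not change with the size of the domain, and the matrices are exactly Toeplitz.

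In the plane, we show that the condition on the domain is also necessary: one edge of rational slope makes the formula false on an open set of kernels. The positive result allows arbitrarily small tails with an arbitrarily large exponential decay rate, but it does not cover kernels of strictly finite support.

## 1 Introduction

### 1.1 Context and Motivation

Araujo (2021) used the generating function of doubly-block Toeplitz matrices to bound the largest singular value of a convolution layer. The last chapter of that thesis asks for more: control of the condition number, a Szegő-type expression for the determinant, and an understanding of the whole spectrum.

With circular padding, the Fourier transform answers these questions for a linear layer. Zero padding is different. On a domain of diameter $n$ in dimension $d$, the boundary can create about $n^{d-1}$ singular values that are exponentially small in $n$. They do not affect the limiting distribution of singular values, but they change the log-determinant at its leading order $n^d$.

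The eigenvalues of a matrix $T$ are encoded by the function $E\mapsto\log|\det(T-E)|$, so the same obstacle hides them. For the values of $E$ that matter, the symbol of $T-E$ has zeros and Szegő's theorem does not apply.

### 1.2 Problem Statement and Contributions

We study two questions.

1. *What are the growth rate of the determinant and the limiting eigenvalue distribution of a zero-padded convolution layer?*
2. *How do they depend on the shape of the domain?*

Let $F$ be the symbol of a kernel with $c$ channels, and let $T_n$ be the layer on the $N_n$ lattice points of a dilated domain $nD$. The *amoeba formula* of Wang, Song and Wang (2024) predicts that
$$
\frac1{N_n}\log|\det(T_n-E)|\ \longrightarrow\ \Phi(E)=\min_\mu\int_{\mathbb T^d}\log|\det(F(\mu+i\theta)-E)|\,d\theta ,
$$
so that the eigenvalues follow the law $\Delta\Phi/(2\pi c)$. We make three contributions.

1. We prove this formula for almost every exponentially decaying kernel for which the minimum is attained, under an irrationality condition on the normals of $D$ (Theorem 1).
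2. We show that almost every such layer has condition number at most $e^{Cn}$, on any convex domain (Theorem 2). This is what permits us to work without noise.
3. We characterize the planar convex domains on which the formula holds generically. They are exactly those with no edge of rational slope (Corollary 2).

**Outline.** Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 proves the formula, Section 5 studies rational edges, and Section 6 concludes.

## 2 Background

### 2.1 Convolution Layers as Toeplitz Matrices

Fix $d\ge2$, $c\ge1$ and $K>0$, and put $M=(-K,K)^d$. Let $\mathcal W_K$ be the space of kernels $A=(A_k)_{k\in\mathbb Z^d}$, with $A_k\in\mathbb C^{c\times c}$, such that
$$\|A\|_K=\sum_k\|A_k\|e^{K|k|_1}<\infty .$$
The *symbol* of $A$ and the *layer* on a set $\Omega\subset\mathbb Z^d$ are
$$F_A(\zeta)=\sum_kA_ke^{k\cdot\zeta}\quad(\operatorname{Re}\zeta\in M),\qquad T_\Omega(A)=(A_{x-y})_{x,y\in\Omega}.$$
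We write $A-E$ for the kernel with symbol $F_A-EI_c$. For $\mu\in M$, the *tilted kernel* is $A^\mu_k=e^{k\cdot\mu}A_k$. When $\Omega$ is finite, $T_\Omega(A^\mu)$ is conjugate to $T_\Omega(A)$ by the diagonal matrix with entries $e^{\mu\cdot x}$.

Let $d\theta$ be the uniform probability measure on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The *Ronkin function* and the *amoeba potential* are
$$R_A(\mu)=\int_{\mathbb T^d}\log|\det F_A(\mu+i\theta)|\,d\theta,\qquad \Phi_A(E)=\inf_{\mu\in M}R_{A-E}(\mu).$$
If $\det F_A\not\equiv0$, then $R_A$ is finite and convex (see Passare and Rullgård, 2004).

**Definition 1 (Confined kernel).** A kernel $A$ is *confined* if $R_{A-E}$ attains its infimum on $M$ for every $E\in\mathbb C$.

Proposition 1 will give a simple sufficient condition for confinement.

**Definition 2 (Generic kernel).** Fix any $A^0\in\mathcal W_K$, any $\varepsilon>0$ and any $K'>K$. A *generic kernel* is
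$$A_k=A_k^0+\sigma_k\xi_k,\qquad \sigma_k=\varepsilon e^{-K'|k|_1},$$
where the entries of all the matrices $\xi_k$ are i.i.d. real random variables with a bounded density and a finite first moment.

Almost surely $A\in\mathcal W_K$, and $A$ is real if $A^0$ is real. The kernel is drawn once and then used at every position and for every size. Since $A^0$ is arbitrary, this matches the usual meaning of "almost every" in infinite dimension (Hunt, Sauer and Yorke, 1992).

### 2.2 Domains

Let $D\subset\mathbb R^d$ be nonempty, bounded, open and convex. Put
$$\Omega_n=nD\cap\mathbb Z^d,\qquad N_n=|\Omega_n|\sim|D|n^d,\qquad T_n(A)=T_{\Omega_n}(A).$$
Almost every $y\in\partial D$, for surface measure, is *smooth*, meaning that it has a unique inner unit normal $\nu(y)$.

**Definition 3 (Nonresonant domain).** A vector $\nu$ is *totally irrational* if $\nu\cdot k\ne0$ for all $k\in\mathbb Z^d\setminus\{0\}$. The domain $D$ is *nonresonant* if $\nu(y)$ is totally irrational for almost every $y\in\partial D$.

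Ellipsoids are nonresonant, and so is almost every rotation of a polytope. A planar convex domain is nonresonant if and only if its boundary contains no segment of rational slope, vertical segments included.

Let $r_n(x)$ be the signed distance from $x$ to $\partial(nD)$, positive inside. This function is concave and 1-Lipschitz, and its gradient has norm one almost everywhere. A convex surface has area $O(a^{d-1})$ inside a ball of radius $a$. Placing unit cubes around lattice points and using the coarea formula therefore gives
$$\#\{x\in\mathbb Z^d:\ |x-y|\le a,\ |r_n(x)|\le s\}\le C_d(s+1)(a+1)^{d-1}.\tag{1}$$

### 2.3 Classical Tools

We use the following facts.

* **Continuity in the domain.** Extend $T_\Omega(A)$ by zero to $\ell^2(\mathbb Z^d;\mathbb C^c)$. If $1_{\Omega_j}\to1_\Omega$ pointwise, these uniformly bounded operators and their adjoints converge strongly. Hence so do continuous functions of $T^*T$ and $TT^*$.
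* **Mahler's inequality** (Mahler, 1962). For a Laurent polynomial $p$, let $\mathsf M(p)$ be the geometric mean of $|p|$ on the unit torus. Then $\mathsf M$ is multiplicative and is at most the sum of the moduli of the coefficients. Each coefficient has modulus at most $2^{m_1+\dots+m_l}\mathsf M(p)$, where $m_j$ is the width of the range of exponents of the $j$-th variable.
* **Convex functions** (Rockafellar, 1970, §§24–25). A finite convex function on an open convex set is $C^1$ if its partial derivatives exist everywhere. Near a point of differentiability, all subgradients are close to the gradient at that point.
* **Index on the half-line** (see Böttcher and Silbermann, 2006). A block Toeplitz operator on the half-line with a continuous invertible symbol is Fredholm. Its index is minus the winding number of the determinant of the symbol.

## 3 Related Work

### 3.1 Related Work on Toeplitz Spectra

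In dimension one, Schmidt and Spitzer (1960) and Hirschman (1967) found the limiting spectrum and eigenvalue distribution of banded Toeplitz matrices. In higher dimension, the singular value distribution is known in great generality (Tilli, 1998). Multidimensional Szegő theorems such as that of Widom (1980) require an invertible symbol. Tilli (1999) obtained the eigenvalue distribution when the range of a scalar symbol has empty interior and connected complement, which is exceptional for $d\ge2$. For circular padding, see Sedghi, Gupta and Long (2019).

Another line of work adds a small random matrix to a Toeplitz matrix (Basak, Paquette and Zeitouni, 2018; Sjöstrand and Vogel, 2019; see the survey by Basak, 2025). The perturbed matrix is no longer Toeplitz, and its limiting spectrum is in general different.

### 3.2 Related Work on the Amoeba Formula

Wang, Song and Wang (2024) proposed the amoeba formula for non-Hermitian lattice models. They predicted it in two situations: on any shape when local disorder is added, and on generic shapes with no disorder. They supported the second prediction by computations on a disk, and they attributed the exceptional behavior of polygons to the conservation of momentum along an edge.

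Zhang, Yang and Fang (2022) described a skin effect that depends on the geometry. Xiong, Xing and Hu (2024) stressed that Szegő's theorem cannot justify the amoeba formula inside the spectrum. They proposed a different potential for lattice parallelograms and exhibited the discrepancy on a tractable model.

### 3.3 Discussion

Our subject is the second prediction. To our knowledge, no earlier theorem identifies the eigenvalue distribution of unperturbed multilevel Toeplitz matrices with a generic non-Hermitian analytic symbol.

Some of our ingredients are known. Lemma 4 is a form of the real-valued index theorem of Coburn, Douglas, Schaeffer and Singer (1971), extended to symbols with zeros by Schulz-Baldes and Stoiber (2022). We give a direct proof of the case we need. Lemma 5 is a generic multichannel substitute for the lemma of Coburn (1966), and it uses a uniqueness property from the theory of Helson and Lowdenslager (1961). The main new step is Theorem 2, which turns such index information into a lower bound on determinants.

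## 4 Determinants and Eigenvalues of Generic Convolution Layers

**Theorem 1 (Amoeba formula without disorder).** *Let $D$ be nonresonant and let $A$ be a generic kernel. Almost surely, the following statements hold.*

1. *If $R_A$ attains its infimum on $M$, then*
$$\lim_{n\to\infty}\frac1{N_n}\log|\det T_n(A)|=\min_{\mu\in M}R_A(\mu).$$
2. *If $A$ is confined, then the eigenvalues $\lambda_j$ of $T_n(A)$, counted with multiplicity, satisfy*
$$\frac1{cN_n}\sum_j\delta_{\lambda_j}\ \longrightarrow\ \frac1{2\pi c}\,\Delta\Phi_A\qquad\text{weakly},$$
*where the Laplacian is taken in the sense of distributions.*

The upper bound on the determinant is classical. For the lower bound, we prove that no singular value is smaller than $e^{-Cn}$. We then prove that, after tilting by $\mu$, at most about $C|\nabla R_A(\mu)|n^{d-1}$ singular values are smaller than $1/n$. Their total contribution becomes negligible as $\mu$ approaches a minimizer.

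### 4.1 Upper Bound on the Determinant

**Lemma 1 (Distribution of singular values).** *Let $A\in\mathcal W_K$ and $\mu\in M$. For every continuous function $h$ on $[0,\infty)$, the singular values $s_j$ satisfy*
$$\frac1{N_n}\sum_jh\big(s_j(T_n(A^\mu))\big)\to\int\sum_{j=1}^ch\big(s_j(F_A(\mu+i\theta))\big)\,d\theta .$$
*Consequently, $\limsup N_n^{-1}\log|\det T_n(A)|\le\inf_MR_A$.*

**Proof of Lemma 1.** By continuity in the domain, the diagonal block of $h(\sqrt{T^*T})$ at $x$ is close to its value for $\Omega=\mathbb Z^d$ as soon as $r_n(x)$ is large. By (1), this holds for all but $o(N_n)$ points. The Fourier transform computes the value for $\mathbb Z^d$.

For the second claim, take $h(s)=\log\max(s,\eta)$ and let $\eta\downarrow0$. The determinant does not depend on $\mu$. ∎

### 4.2 Bound on the Smallest Singular Value

**Theorem 2 (Exponential bound on the inverse).** *Let $A$ be generic and let $D$ be any bounded convex domain. There is a constant $C_1=C_1(d,c,D,K',\varepsilon)$ such that, almost surely, for all large $n$ and all $\mu\in M$,*
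$$\|T_n(A^\mu)^{-1}\|\le e^{C_1n}.$$

The idea is that the second derivatives of the log-determinant with respect to the weights are the coefficients of a product of two polynomials. Each factor contains all the entries of the inverse for one pair of channels.

**Proof of Theorem 2.** The determinant $P=\det T_n(A)$ is a polynomial of degree at most $cN_n$ in $O(n^d)$ of the random variables. It is not the zero polynomial, because the identity matrix is Toeplitz. Thus $P\neq0$ almost surely.

For a nonzero polynomial $q$ in one variable, $|q'/q|$ is at most its degree divided by the distance to its nearest root. Conditioning on the other variables, every polynomial $q$ of degree at most $cN_n$ in our variables therefore satisfies
$$\mathbb P\big(|\partial_\xi q|>t|q|\big)\le CN_n^2/t$$
for each variable $\xi$. Apply this with $t=e^n$ to $P$ and to all its first derivatives. By the Borel–Cantelli lemma, almost surely for large $n$,
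$$|\partial_\xi P|\le e^n|P|,\qquad|\partial_\xi\partial_{\xi'}P|\le e^{2n}|P|\qquad\text{for all }\xi,\xi'.$$
Only weights $A_k$ with $k\in\Omega_n-\Omega_n$ occur, and for these $\sigma_k\ge e^{-Cn}$. Hence, if $\partial,\partial'$ are derivatives with respect to two entries of the weights and $G=T_n(A)^{-1}$, then
$$\big|\operatorname{tr}(G\,\partial T_n\,G\,\partial'T_n)\big|=\left|\frac{\partial P\,\partial'P}{P^2}-\frac{\partial\partial'P}{P}\right|\le e^{Cn}.\tag{2}$$

Fix two channels $a,b$. Put $g(x,y)=G(x,y)_{ab}$, and define a Laurent polynomial in $2d$ variables by
$$p(z,w)=\sum_{x,y\in\Omega_n}g(x,y)z^{-x}w^y .$$
Differentiate with respect to $(A_k)_{ba}$ and $(A_l)_{ba}$. The trace in (2) becomes
$$\sum_{y-x'=k,\ y'-x=l}g(x,y)\,g(x',y'),$$
which is the coefficient of $z^lw^k$ in $p(z,w)p(w,z)$. All $O(n^{2d})$ coefficients of this product are thus at most $e^{Cn}$.

The two factors have the same Mahler measure, so $\mathsf M(p)^2\le e^{C'n}$. The exponents of each variable in $p$ range over an interval of length $O(n)$. Mahler's inequality gives $|g(x,y)|\le e^{C''n}$ for all $x,y$. This bounds $\|G\|$, and tilting changes the norm by a factor of at most $e^{CKn}$. ∎

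### 4.3 Regularity of Generic Symbols

**Lemma 2 (Regularity).** *Let $A$ be generic and write $F=F_A$.*

1. *For each fixed $\mu\in M$, almost surely*
$$\int\|F(\mu+i\theta)^{-1}\|^{3/2}\,d\theta<\infty.\tag{3}$$
2. *Almost surely, $R_A$ is $C^1$ on $M$. At every $\mu$ satisfying (3),*
$$\partial_jR_A(\mu)=\operatorname{Re}\int\operatorname{tr}\big(F^{-1}\partial_{\zeta_j}F\big)(\mu+i\theta)\,d\theta .\tag{4}$$

**Proof of Lemma 2.** (1) Fix $\theta$. The entries of $F(\mu+i\theta)$ are independent. Each is the sum of $\sigma_0\xi+\sigma_{e_1}e^{\mu_1+i\theta_1}\xi'$ and an independent term. It lies in a given disk of radius $t$ with probability at most
$$C\min\big(t,\ t^2/|\sin\theta_1|\big)\le Ct^{7/4}|\sin\theta_1|^{-3/4}.$$
The same bound applies to the event that a column lies within distance $t$ of the span of the others. Indeed, condition on the other columns and choose a unit vector orthogonal to them. One of its coordinates has modulus at least $c^{-1/2}$, and we use the corresponding entry of the remaining column.

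The reciprocals of these distances are the norms of the rows of $F^{-1}$. Hence $\mathbb E\|F^{-1}\|^{3/2}\le C|\sin\theta_1|^{-3/4}$, which is integrable in $\theta$.

(2) Write $\theta=(\theta_1,\theta')$. Let $Z_\mu$ be the set of $\theta'$ for which $\theta_1\mapsto\det F(\mu+i\theta)$ has a zero. We claim that, almost surely, $Z_\mu$ is a null set for all $\mu$ simultaneously.

Let $m=d+1$. Fix $\theta'^{(1)},\dots,\theta'^{(m)}$ such that the $2m$ numbers $e^{\pm i\theta_2^{(j)}}$ are distinct. Condition on all variables except the matrices $\xi_{le_2}$ with $0\le l<2m$. A real polynomial of degree less than $2m$ is determined by its values at $m$ distinct conjugate pairs. Hence, for every $(\mu,t)\in M\times\mathbb T^m$, the map
$$(\xi_{le_2})_l\ \longmapsto\ \big(F(\mu+i(t_j,\theta'^{(j)}))\big)_{j\le m}$$
is a real affine bijection from $\mathbb R^{2mc^2}$ onto $(\mathbb C^{c\times c})^m$. It depends smoothly on $(\mu,t)$.

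Singular matrices form a finite union of manifolds of real dimension at most $2c^2-2$. So the values of $(\xi_{le_2})_l$ for which some $(\mu,t)$ makes all $m$ matrices singular lie in smooth images of manifolds of dimension at most
$$d+m+m(2c^2-2)=2mc^2-1.$$
They have probability zero. By Fubini's theorem, almost surely the tuples $(\theta'^{(j)})_j$ admitting such a pair $(\mu,t)$ form a null set. This set contains $Z_\mu^m$ for every $\mu$, which proves the claim. In particular, $\det F\not\equiv0$.

The mean of $\log|\det F|$ over $\theta_1$ is convex in $\mu_1$, and it is differentiable at $\mu_1$ when $\theta'\notin Z_\mu$. By monotone convergence, one-sided derivatives commute with integration over $\theta'$. Thus $\partial_1R_A$ exists everywhere. Under (3), Fubini's theorem gives (4). The other coordinates are treated in the same way, and convexity shows that $R_A$ is $C^1$. ∎

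### 4.4 Convolution Layers on Half-Spaces

In Lemmas 3 and 4, we fix a kernel $A$ and a point $\mu$ for which (3) and (4) hold. Constants may depend on both. We write $F$ for $F_A(\mu+i\theta)$, and we put $L=T_{\mathbb Z^d}(A^\mu)$.

For $T=T_\Omega(A^\mu)$ and $0<\eta\le1$, define operators on $\ell^2(\Omega;\mathbb C^c)$ by
$$Q_\eta=\eta^2(T^*T+\eta^2)^{-1},\qquad \tilde Q_\eta=\eta^2(TT^*+\eta^2)^{-1}.$$
As $\eta\downarrow0$, they decrease to the projections $Q_0$ and $\tilde Q_0$ onto $\ker T$ and $\ker T^*$. Let $q^\Omega_\eta(x)$ and $\tilde q^\Omega_\eta(x)$ be the traces of their diagonal blocks at $x$. These numbers lie in $[0,c]$, and we set them to zero for $x\notin\Omega$.

**Lemma 3 (Estimates away from the boundary).** *There are $C,b>0$ such that, if $\Omega$ contains all lattice points at distance less than $r$ from $x$, then*
$$q^\Omega_\eta(x)+\tilde q^\Omega_\eta(x)\le C\max(\eta,1/r)^{3/2},\tag{5}$$
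$$|q^\Omega_\eta(x)-\tilde q^\Omega_\eta(x)|\le C\eta^{-1}e^{-b\eta r}.\tag{6}$$

**Proof of Lemma 3.** Let $e$ be a unit vector supported at $x$. We use the least squares identity
$$\langle e,Q_\eta e\rangle=\min_g\big(\|e-T^*g\|^2+\eta^2\|g\|^2\big).$$
Put $\tau=\max(\eta,1/r)$. Let $g$ be the minimizer for the whole lattice with parameter $\tau$, and put $h=e-L^*g$. The Fourier transform and (3) give
$$\|h\|^2+\tau^2\|g\|^2\le\int\min(1,\tau^2\|F^{-1}\|^2)\,d\theta\le C\tau^{3/2}.$$
Let $\chi(y)=(1-|y-x|/r)_+$. Then
$$e-T^*\chi g=\chi h+1_\Omega[\chi,L^*]g,\qquad \|[\chi,L^*]\|\le\frac1r\sum_k|k|\,\|A_k^\mu\|\le C\tau .$$
Using $\chi g$ in the least squares identity proves the bound on $q$. The same argument for the adjoint proves the bound on $\tilde q$.

For (6), we follow the method of Combes and Thomas (1973). Let $\mathbf T=\left(\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right)$, and define $\mathbf L$ in the same way. Then
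$$\operatorname{diag}(\tilde Q_\eta,Q_\eta)=\eta\operatorname{Im}(\mathbf T-i\eta)^{-1}.$$
The kernel $A^\mu$ decays exponentially. For small $b$, conjugating $\mathbf L$ by the weight $e^{b\eta\min(|y-x|,r)}$ therefore changes it by at most $\eta/2$ in norm. So, for a unit vector $e$ supported at $x$, the vector $\psi=(\mathbf L-i\eta)^{-1}e$ satisfies
$$\|1_{\Omega^c}\psi\|\le2\eta^{-1}e^{-b\eta r}.$$
Since $(\mathbf T-i\eta)1_\Omega\psi=e-1_\Omega\mathbf L1_{\Omega^c}\psi$, we obtain
$$\|(\mathbf T-i\eta)^{-1}e-1_\Omega\psi\|\le C\eta^{-2}e^{-b\eta r}.$$
Thus $q^\Omega_\eta(x)$ and $\tilde q_\eta^\Omega(x)$ are within $C\eta^{-1}e^{-b\eta r}$ of their values on the whole lattice. These two values coincide, because $F^*F$ and $FF^*$ have the same eigenvalues. ∎

For a unit vector $\nu$ and $r\in\mathbb R$, consider the half-space
$$H_r=\{k\in\mathbb Z^d:\ \nu\cdot k>-r\}.$$
It satisfies $H_r-x=H_{r+\nu\cdot x}$. Put $q_\eta(\nu,r)=q_\eta^{H_r}(0)$, and define
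$$\kappa(\nu)=\int_0^\infty q_0(\nu,r)\,dr .$$
Define $\tilde q_\eta(\nu,r)$ and $\tilde\kappa(\nu)$ in the same way. Both integrals are finite by (5). They measure the dimensions of $\ker T$ and $\ker T^*$ per unit area of the boundary.

**Lemma 4 (Index per unit area).** *For every unit vector $\nu$,*
$$\kappa(\nu)-\tilde\kappa(\nu)=-\nu\cdot\nabla R_A(\mu).$$

**Proof of Lemma 4.** Let $T=T_{H_r}(A^\mu)$, and let $B_r=T^*(TT^*+\eta^2)^{-1}$, extended by zero outside $H_r$. Then $Q_\eta-\tilde Q_\eta=TB_r-B_rT$.

Put $J_k(r)=\operatorname{tr}\big(A^\mu_kB_r(-k,0)\big)$. Translation gives $B_r(0,k)=B_{r+\nu\cdot k}(-k,0)$, so for all $r\in\mathbb R$,
$$q_\eta(\nu,r)-\tilde q_\eta(\nu,r)=\sum_k\big(J_k(r)-J_k(r+\nu\cdot k)\big).$$
The function $J_k$ vanishes for $r\le0$ and is bounded by $c\|A_k^\mu\|/\eta$. By continuity in the domain,
$$\lim_{r\to\infty}J_k(r)=\int\operatorname{tr}\big(A^\mu_ke^{ik\cdot\theta}F^*(FF^*+\eta^2)^{-1}\big)\,d\theta .$$
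The integral of the $k$-th term over $r\le s$ equals $-\int_s^{s+\nu\cdot k}J_k$. Letting $s\to\infty$, and writing $\partial_\nu=\nu\cdot\nabla_\zeta$, we get
$$\int_0^\infty(q_\eta-\tilde q_\eta)\,dr=-\int\operatorname{tr}\big(\partial_\nu F\;F^*(FF^*+\eta^2)^{-1}\big)\,d\theta .$$

Now let $\eta\downarrow0$. The right side is real because the left side is. By (3), (4) and dominated convergence, it tends to $-\nu\cdot\nabla R_A(\mu)$. We split the left side into three ranges.

* On $r\le\eta^{-1}$, the integrand is dominated by $C\min(1,r^{-3/2})$, so this part tends to $\kappa(\nu)-\tilde\kappa(\nu)$.
* The range $\eta^{-1}<r\le\eta^{-5/4}$ contributes $O(\eta^{1/4})$ by (5).
* The range $r>\eta^{-5/4}$ contributes $O(\eta^{-2}e^{-b\eta^{-1/4}})$ by (6).

This proves the identity. ∎

Lemma 4 controls only a difference. The next lemma shows that one of the two terms vanishes when the normal is totally irrational.

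**Lemma 5 (Generic Coburn alternative).** *Fix $\mu\in M$, a totally irrational unit vector $\nu$, and $r\in\mathbb R$. For a generic kernel $A$, almost surely at least one of $T_{H_r}(A^\mu)$ and its adjoint is injective.*

**Proof of Lemma 5.** Condition on all the variables except one entry $\xi=(\xi_k)_{ab}$. The operator then has the form $T(\xi)=T_0+\xi S$. We claim that, for all but countably many $\xi$,
$$\langle v,Su\rangle=0\qquad\text{for all }u\in\ker T(\xi),\ v\in\ker T(\xi)^*.\tag{7}$$
Otherwise, for some $\delta>0$, uncountably many $\xi$ would admit such unit vectors with $|\langle v_\xi,Su_\xi\rangle|\ge\delta$. For $\xi\ne\xi'$,
$$0=\langle v_\xi,T(\xi)u_{\xi'}\rangle=(\xi-\xi')\langle v_\xi,Su_{\xi'}\rangle .$$
It follows that $\|u_\xi-u_{\xi'}\|\ge\delta/\|S\|$. This is impossible for an uncountable family in a separable space.

Thus, almost surely, (7) holds for all $k,a,b$. Write $\hat u(\theta)=\sum_xu(x)e^{ix\cdot\theta}$. Then (7) says that every Fourier coefficient of $\overline{\hat v_a}\,\hat u_b$ vanishes, so this product is zero almost everywhere. To finish, it suffices to show that a nonzero scalar $u\in\ell^2(H_r)$ has $\hat u\ne0$ almost everywhere.

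For almost every $\theta$, the function
$$t\longmapsto e^{irt}\,\hat u(\theta+t\nu)/(t+i)$$
belongs to the Hardy space $H^2$ of the upper half-plane. This is clear when $u$ has finite support, since the frequencies $r+\nu\cdot x$ are positive. The general case follows by taking limits in $L^2(\mathbb T^d\times\mathbb R)$.

A function in $H^2$ either vanishes identically or is nonzero almost everywhere. Hence the indicator of $\{\hat u=0\}$ is almost everywhere constant along almost every line of direction $\nu$. Its Fourier coefficients with $\nu\cdot k\ne0$ must vanish. Since $\nu$ is totally irrational, the indicator is constant, and since $u\neq0$, it is zero. ∎

### 4.5 From Half-Spaces to Convex Domains

Let $\mathcal N_n^\mu(t)$ be the number of singular values of $T_n(A^\mu)$ that are at most $t$. Then
$$\mathcal N^\mu_n(t)\le2\sum_xq_t^{\Omega_n}(x).$$
Summing (5) over dyadic ranges of depth with the help of (1) gives, for $s\ge1$ and $0<t\le1$,
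$$\sum_{r_n(x)>s}q_t^{\Omega_n}(x)\le C\big(n^dt^{3/2}+n^{d-1}s^{-1/2}\big),\qquad \mathcal N^\mu_n(t)\le C\big(n^dt^{3/2}+n^{d-1}\big).\tag{8}$$
On a nonresonant domain, the term $n^{d-1}$ can be improved.

**Theorem 3 (Number of small singular values).** *Let $D$ be nonresonant, let $A$ be generic, and fix $\mu\in M$. Almost surely,*
$$\limsup_{n\to\infty}\ n^{1-d}\,\mathcal N_n^\mu(1/n)\le C_2\,|\nabla R_A(\mu)|,$$
*where $C_2$ depends only on $D$.*

**Proof of Theorem 3.** *Step 1: the tangent half-spaces.* By Lemma 5 and Fubini's theorem, almost surely the alternative holds for almost every pair $(y,r)\in\partial D\times\mathbb R$, with $\nu=\nu(y)$. Fix a kernel with this property and with the properties of Lemma 2.

For a given $\nu$, the set of $r$ for which $T_{H_r}(A^\mu)$ is not injective is invariant under translation by $\nu\cdot\mathbb Z^d$. This group is dense when $\nu$ is totally irrational, so the set is null or has null complement. The same holds for the adjoint. For almost every $y$, one of $\kappa(\nu(y))$ and $\tilde\kappa(\nu(y))$ is therefore zero. Lemma 4 gives
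$$\kappa(\nu(y))\le|\nabla R_A(\mu)|.\tag{9}$$

*Step 2: equidistribution of depths.* Consider the measures
$$m_n=n^{1-d}\sum_{x\in\mathbb Z^d}\delta_{(x/n,\ r_n(x))}.$$
Take a subsequence realizing the upper limit in the statement. By (1), we may assume that $m_n$ converges vaguely to a measure $m$ on $\partial D\times\mathbb R$. Again by (1), for every ball $B$ of radius $a$,
$$m(B\times[-s,s])\le C_d'(s+1)a^{d-1}.$$
In particular, $m$ gives no mass to $Z\times\mathbb R$ when $Z$ has zero surface measure.

Suppose that $(x_n/n,r_n(x_n))\to(y,r)$, where $y$ is smooth. The signed distance to $\partial D$ is concave and has gradient $\nu(y)$ at $y$. Hence
$$r_n(x_n+k)\to r+\nu(y)\cdot k\qquad\text{for every }k\in\mathbb Z^d.\tag{10}$$

We use the extended continuous mapping theorem in the following form. Let $g_n$ be uniformly bounded functions on the supports of $m_n$, vanishing outside a fixed compact set. If, for $m$-almost every $p$, we have $g_n(p_n)\to g(p)$ whenever $p_n\to p$, then $\int g_n\,dm_n\to\int g\,dm$.

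Apply it to a test function evaluated at $((x+k)/n,r_n(x+k))$. By (10), $m$ is invariant under $(y,r)\mapsto(y,r+\nu(y)\cdot k)$ for every $k$. Disintegrate $m$ over $y$. Almost every fiber measure is locally finite and invariant under a dense subgroup of $\mathbb R$, so it is a multiple of Lebesgue measure. Thus $m=m_0(dy)\,dr$, where $m_0$ is absolutely continuous with respect to surface measure. Its mass is bounded in terms of $D$ alone.

*Step 3: passage to the limit.* If moreover $r\notin\nu(y)\cdot\mathbb Z^d$, then (10) shows that the indicator of $\Omega_n-x_n$ converges pointwise to that of $H_r$. This covers $m$-almost every $(y,r)$. For fixed $\eta$ and $s$, continuity in the domain and the mapping theorem give
$$n^{1-d}\sum_{0<r_n(x)\le s}q_\eta^{\Omega_n}(x)\ \to\ \int\!\!\int_0^sq_\eta(\nu(y),r)\,dr\,m_0(dy).$$
For large $n$, we have $q_{1/n}^{\Omega_n}\le q^{\Omega_n}_\eta$. Using (8) for the points deeper than $s$, we obtain
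$$\limsup n^{1-d}\mathcal N_n^\mu(1/n)\le2\int\!\!\int_0^sq_\eta(\nu(y),r)\,dr\,m_0(dy)+Cs^{-1/2}.$$
Let $\eta\downarrow0$ and then $s\to\infty$. The right side tends to $2\int\kappa(\nu(y))\,m_0(dy)$, and (9) concludes the proof. ∎

### 4.6 From Singular Values to Eigenvalues

**Proof of Theorem 1.** Almost surely, the conclusions of Theorems 2 and 3 and of Lemma 2 hold for all rational $\mu\in M$. Fix such a $\mu$ and $\eta\in(0,1)$. Let $s_j$ be the singular values of $T_n(A^\mu)$. Then
$$\log|\det T_n(A)|=\sum_j\log\max(s_j,\eta)-\int_0^\eta\mathcal N_n^\mu(t)\,\frac{dt}t .$$
By Lemma 1, the sum is at least $N_n(R_A(\mu)-o(1))$.

By Theorem 2, the integrand vanishes for $t<e^{-C_1n}$. Splitting the remaining range at $1/n$ and using (8), we bound the integral by
$$C_1n\,\mathcal N_n^\mu(1/n)+C\big(n^d\eta^{3/2}+n^{d-1}\log n\big).$$
Divide by $N_n$, apply Theorem 3, and let $\eta\downarrow0$. This gives
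$$\liminf_{n\to\infty}\frac1{N_n}\log|\det T_n(A)|\ \ge\ R_A(\mu)-\frac{C_1C_2}{|D|}\,|\nabla R_A(\mu)| .$$
The constants do not depend on $\mu$. Let $\mu$ tend to a minimizer through rational points. Since $R_A$ is $C^1$ and $M$ is open, the gradient tends to zero. Together with Lemma 1, this proves the first statement.

For each $E$, the kernel $A-E$ is generic, with $A^0$ replaced by $A^0-E$. By Fubini's theorem, almost surely on the event that $A$ is confined,
$$U_n(E):=\frac1{cN_n}\sum_j\log|E-\lambda_j|\ \to\ \frac{\Phi_A(E)}c\qquad\text{for almost every }E.$$
The eigenvalues stay in a fixed disk. So the functions $U_n$ are bounded in $L^2_{\rm loc}$, and the convergence also holds in $L^1_{\rm loc}$. Applying $\Delta/2\pi$ proves the second statement. ∎

### 4.7 Kernels Close to a Finite Kernel

Call a finitely supported kernel *nondegenerate* if the convex hull of its support contains the origin in its interior, and if its weights at the vertices of this hull are invertible. A centered $3\times3$ kernel with invertible corner weights is an example.

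**Proposition 1 (Confinement).** *Let $A^0$ be nondegenerate. For all large $K$, every kernel $A$ with $\|A-A^0\|_K\le1$ is confined.*

**Proof of Proposition 1.** Put $B=1+\sum_k\|A_k^0\|$. We use the fact that the mean over $\theta$ of a holomorphic periodic function of $\mu+i\theta$ is locally constant in $\mu$.

If $|E|>B$, this applies to $\log\det(I-F_A/E)$ near $\mu=0$. The convex function $R_{A-E}$ is then constant near $0$, so it is minimal there.

Suppose that $|E|\le B$. For each vertex $v$, choose a direction in which $v$ is the unique maximizer over the hull. Going far enough in that direction, we find $\mu_v$, independent of $A$, $E$ and $K$, such that
$$\big\|e^{-v\cdot\zeta}(A^0_v)^{-1}(F_A(\zeta)-E)-I\big\|\le\tfrac12$$
for $\operatorname{Re}\zeta$ near $\mu_v$, provided that $\mu_v\in M$. So $R_{A-E}$ is affine near $\mu_v$, with gradient $cv$. Convexity gives, on all of $M$,
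$$R_{A-E}(\mu)\ge\max_v\big(c\,v\cdot\mu+\log|\det A_v^0|-c\log2\big)\ge b|\mu|-C,$$
where $b,C>0$ depend only on $A^0$. On the other hand, $R_{A-E}(0)\le c\log(2B)$. For large $K$, the infimum is therefore attained in a fixed compact subset of $M$. ∎

**Corollary 1 (Arbitrarily small tails).** *Let $D$ be nonresonant, $A^0$ nondegenerate, $K$ large and $K'>K$ arbitrary. Take the entries of the $\xi_k$ uniform on $[-1,1]$. For every small enough $\varepsilon>0$, the eigenvalue distribution of $T_n(A)$ converges almost surely to $\Delta\Phi_A/(2\pi c)$. As $\varepsilon\to0$, this law tends to $\Delta\Phi_{A^0}/(2\pi c)$.*

**Proof of Corollary 1.** The first claim follows from Proposition 1 and Theorem 1.

As $\varepsilon\to0$, the holomorphic functions $\det(F_A-E)$ converge uniformly to a nonzero limit, so the logarithms of their moduli converge in $L^1_{\rm loc}$. The convex functions $R_{A-E}$ then converge locally uniformly. By the previous proof, their minimizers stay in a compact set, and their minima are locally bounded in $E$. Hence $\Phi_A\to\Phi_{A^0}$ in $L^1_{\rm loc}$. ∎

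## 5 Analysis of the Role of the Shape

In this section $d=2$. On a half-plane of rational slope, the layer and its adjoint can both have null vectors, at different tangential frequencies. We show that this changes the determinant at leading order.

**Theorem 4 (Effect of a rational edge).** *Suppose that $\partial D$ contains a segment with primitive inner normal $\nu\in\mathbb Z^2$. Let $A\in\mathcal W_K$ and $\mu\in M$. Assume that, for some $\theta$, the closed curve*
$$t\longmapsto\det F_A(\mu+i(\theta+t\nu)),\qquad 0\le t\le2\pi,$$
*avoids zero and has nonzero winding number. Then*
$$\limsup_{n\to\infty}\frac1{N_n}\log|\det T_n(A)|<R_A(\mu).$$

**Proof of Theorem 4.** We construct at least $\beta n$ singular values of $T_n(A^\mu)$ below $e^{-\beta n}$, for some $\beta>0$. Lemma 1 with $h(s)=\log\max(s,\eta)$ and $\eta\downarrow0$ then bounds the upper limit by $R_A(\mu)-\beta^2/|D|$.

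After a change of basis of $\mathbb Z^2$ and a lattice translation, we may assume that $\nu=e_1$ and that, for some $b>0$,
$$\{0\le x_1\le bn,\ |x_2|\le2bn\}\subset\Omega_n\subset H=\{x_1\ge0\}.$$
Passing to the adjoint if necessary, we may assume that the winding number is negative.

For a tangential frequency $\omega$, consider the half-line operator with symbol $t\mapsto F_A(\mu+i(t,\omega))$. Let it act on sequences with $e^{\gamma x_1}u\in\ell^2$, for a small $\gamma>0$. Near $\omega=\theta_2$, this is a holomorphic family of Fredholm operators of positive index. A Schur complement reduces it to a holomorphic matrix with more columns than rows. It therefore has a holomorphic null vector $u(\cdot\,;\omega)$ that is not identically zero.

Choose a nearby real frequency where $u\neq0$, and move it to $0$ by a modulation. For some $a>0$, the vector $u$ is holomorphic and bounded on the rectangle $|\operatorname{Re}\omega|\le2a$, $|\operatorname{Im}\omega|\le a$, and its $\ell^2$ norm is bounded below on $[-a,a]$. Define
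$$g(\omega)=\sqrt{\frac n\pi}\int_{-a}^ae^{-n(\omega-t)^2}dt,\qquad \varphi(x)=\int_{-2a}^{2a}g(\omega)\,u(x_1;\omega)\,e^{-i\omega x_2}\,d\omega .$$
Then $T_H(A^\mu)\varphi=0$. For large $n$, we have $g\ge1/3$ on $[-a,a]$. Moreover $|g(\omega)|\le e^{n(\operatorname{Im}\omega)^2}$, with an additional factor $e^{-na^2}$ when $\operatorname{Re}\omega=\pm2a$.

By Plancherel's theorem, the part of $\varphi$ with $x_1>bn$ has norm $O(e^{-\gamma bn})$. For $|x_2|>bn$, move the contour to $\operatorname{Im}\omega=-\delta\operatorname{sign}x_2$, where $\delta=\min(a,b)/2$. The horizontal side and the two vertical sides give
$$\|\varphi(\cdot,x_2)\|\le Ce^{-\delta|x_2|/2}+Ce^{-3na^2/4}/|x_2| .$$
So $\varphi$ has exponentially small norm outside $\{x_1\le bn,\ |x_2|\le bn\}$.

Fix an integer $l\ge\pi/a$. For $|j|l\le bn$, let $\varphi_j$ be the translate of $\varphi$ by $jle_2$. The interval $[-a,a]$ contains a full period of $e^{il\omega}$, so Plancherel's theorem gives
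$$\Big\|\sum_j\alpha_j\varphi_j\Big\|\ge b'\|\alpha\|,$$
with $b'>0$ independent of $n$. Each $\varphi_j$ is annihilated by $T_H(A^\mu)$ and is exponentially small outside $\Omega_n$. For a small enough $\beta>0$, their restrictions to $\Omega_n$ thus span a space of dimension at least $\beta n$ on which $T_n(A^\mu)$ has norm at most $e^{-\beta n}$. ∎

**Corollary 2 (Characterization in the plane).** *Fix $c\ge1$. The conclusions of Theorem 1 hold on a planar convex domain $D$, for every $K$ and every generic kernel, if and only if $\partial D$ contains no segment of rational slope. If it contains one, then for all large $K$ both conclusions fail on a nonempty open set of confined kernels.*

**Proof of Corollary 2.** One direction is Theorem 1. For the other, choose a lattice basis in which the segment has normal $e_1$. With $z=e^{\zeta_1}$ and $w=e^{\zeta_2}$ in this basis, let $A^0$ be the nondegenerate kernel with symbol $fI_c$, where
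$$f=z(w+w^{-1})+z^{-1}(w-w^{-1}).$$
We have $|w+w^{-1}|^2-|w-w^{-1}|^2=4\cos2\theta_2$. If $\mu_1\ge0$, the first term of $f$ strictly dominates on the circle $\theta_2=0$. If $\mu_1\le0$, the second term strictly dominates on the circle $\theta_2=\pi/2$. On these circles $f$ has winding number $\pm1$, and $|f|$ is bounded below uniformly for bounded $\mu$.

Take $K$ large, $A$ close to $A^0$ in $\mathcal W_K$, and $|E|$ small. Then $A$ is confined, and Theorem 4 applies to $A-E$ at every $\mu\in M$, in particular at a minimizer. Hence
$$\limsup_n U_n(E)<\Phi_A(E)/c\qquad\text{for all small }|E|.$$
Taking $E=0$ contradicts the first conclusion.

Suppose that the second conclusion held. Then $U_n$ would converge in $L^1_{\rm loc}$ to the logarithmic potential of $\Delta\Phi_A/(2\pi c)$. This potential equals $\Phi_A/c$ almost everywhere, since their difference is harmonic and tends to zero at infinity. A subsequence would converge almost everywhere, which contradicts the strict inequality above.

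Finally, a generic kernel centered at $A^0$, with uniform variables and small $\varepsilon$, always lies in this open set. ∎

For the axis-parallel square, $A^0$ is a real $3\times3$ kernel. Almost every nearby kernel obeys the amoeba law on the disk and violates it on the square.

## 6 Conclusion

### 6.1 Summary of the Contributions

We have determined the growth rate of the determinant and the limiting eigenvalue distribution of almost every confined convolution layer on a nonresonant convex domain. The answer is the amoeba formula, and no disorder is needed to obtain it. In the plane, the only obstruction is an edge of rational slope. In particular, a square rotated to an irrational slope behaves like a disk.

### 6.2 Perspectives and Future Works

Two problems remain open. The first concerns kernels of strictly finite support. The proof of Theorem 2 differentiates with respect to weights at distance of order $n$. These weights may be smaller than $e^{-K'n}$ for any fixed $K'$, but the proof needs them to be present. Corollary 1 therefore takes $n\to\infty$ before $\varepsilon\to0$, and we have not shown that the two limits commute.

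The second concerns the axis-parallel square. Theorem 4 shows that the amoeba formula can fail there, but it does not identify the correct limit or prove that one exists.
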